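# Actor–Critic Learning without Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

### Logarithmic Parameter Growth and Almost-Sure Convergence

**Abstract.** Convergence theorems for on-policy actor–critic methods usually assume that all policies mix at a common rate. For softmax policies this fails as soon as the agent can choose to remain in either of two places. We remove the assumption in every finite communicating Markov decision process. A geometric argument shows that a log-linear policy, updated along its score with any bounded signal, moves only a logarithmic distance in the cumulative stepsize. Its hitting times therefore grow at most polynomially. For the average-reward criterion, actor–critic with a tabular critic and the Konda–Tsitsiklis normalization then converges almost surely to stationarity, and the reward actually collected converges to the limiting gain. The stepsizes require no knowledge of the transitions or rewards. For rational features the last iterate converges at a polynomial rate, and a two-state example shows that the exponent must depend on the features. For the discounted criterion and a tabular softmax policy, we prove almost-sure convergence to the optimal value function under Robbins–Monro stepsizes, even on a single timescale. All results concern one trajectory and use no projection, regularization, resets, or forced exploration.

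**Keywords:** actor–critic; policy gradient; controlled Markov noise; communicating Markov decision process; perceptron cycling; Łojasiewicz inequality.

**2020 Mathematics Subject Classification.** Primary 62L20; Secondary 60J10, 68T05, 90C40.

## 1 Introduction

The Markov chain that supplies data to an on-policy learner depends on the parameter being learned, and its mixing time need not be bounded. Two states with actions *stay* and *switch* already show this. Under a softmax policy, the time needed to change state is exponential in the logits. Each individual policy explores, but a sequence of policies might become deterministic so quickly that one state is never seen again.

This possibility is a basic obstacle in the theory of actor–critic methods. The actor improves the policy only if the critic is accurate, and the critic is accurate only if the actor keeps exploring. Standard theorems break the circle by assuming uniform ergodicity, confining the parameter to a compact set, or adding exploration. To our knowledge, it has remained open whether softmax actor–critic converges in a general communicating environment without these devices.

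We study the recursion

$$
\begin{aligned}
\delta_t&=r_t-\rho_t+v_t(s_{t+1})-v_t(s_t),\\
\rho_{t+1}&=\rho_t+\beta_t(r_t-\rho_t),\qquad v_{t+1}=v_t+\beta_t\delta_t\mathbf 1_{s_t},\\
\theta_{t+1}&=\theta_t+\alpha_t\Gamma_t\delta_t\nabla\log\pi_{\theta_t}(a_t\mid s_t),\qquad \Gamma_t=\{1+\operatorname{sp}(v_t)\}^{-1}.
\end{aligned}\tag{1.1}
$$

Here $a_t$ is drawn from the current policy, $r_t=r(s_t,a_t)$, $\mathbf 1_s$ is a coordinate vector, and $\operatorname{sp}(v)=\max v-\min v$. This is one-step actor–critic, with the actor step scaled by the size of the critic as in Konda and Tsitsiklis (2003). The objective is the long-run average reward $J(\theta)$. Section 7 treats the discounted recursion, which needs no scaling.

### 1.1 Results and mechanism

The first result does not involve the critic or the transition law. Suppose a log-linear policy is updated by $\alpha_tc_t\nabla\log\pi_{\theta_t}(a_t\mid s_t)$, where $|c_t|\le1$ is otherwise arbitrary. Theorem 3.2 gives

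$$
\|\theta_t-\theta_1\|\le\kappa\,(2\log\tau_t+Z)\quad\text{for all }t,\qquad \tau_t=3+\sum_{k\le t}\alpha_k. \tag{1.2}
$$

The constant $\kappa$ is an explicit function of the features, and $Z$ is an integrable random variable. The reason is geometric. Apart from a summable remainder, the score moves $\theta$ along a difference of two feature vectors only when the two actions have comparable probabilities. Each such direction is thus available only inside a slab perpendicular to it, and motion of this kind cannot travel far.

Hitting times are at most exponential in the displacement, so (1.2) makes them polynomial in $\tau_t$. Take $\beta_t=t^{-b}$ and $\alpha_t=t^{\nu-1}$, with $\nu$ below a threshold determined by $b$ and the features. The chain and the critic then equilibrate faster than the hitting times grow. Theorem 5.1 concludes that, from every initialization and with probability one,

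$$
\nabla J(\theta_t)\to0,\qquad J(\theta_t)\to J_\infty,\qquad \frac1T\sum_{t\le T}r_t\to J_\infty .
$$

The choice $\alpha_t=1/t$ is admissible for all features and all communicating environments.

For rational features and $\nu>0$, Theorem 6.2 adds the last-iterate rate

$$
|J(\theta_t)-J_\infty|+\|\nabla J(\theta_t)\|^2=O(t^{-c}),
$$

where $c>0$ does not depend on the transitions or rewards. The proof uses a global Łojasiewicz inequality with constants that are uniform over environments. Proposition 8.1 shows that $c$ cannot also be independent of the features.

For discounted rewards and a tabular policy, an exact actor step improves every state value to first order. The motion of the critic's target can then be charged to the improvement itself. Theorem 7.1 uses this to prove $V^{\pi_t}\to V^*$ almost surely, with no mixing estimate and with $\alpha_t/\beta_t$ allowed to be a small constant.

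### 1.2 Relation to existing work

**Uniform ergodicity.** Marbach and Tsitsiklis (2001) and Konda and Tsitsiklis (2003) impose recurrence conditions uniformly over the policy class. Konda and Borkar (1999) and Bhatnagar et al. (2009) project the actor. The finite-time analyses of Y. Wu et al. (2020) and Chen and Zhao (2023) assume uniform mixing and a uniformly conditioned critic equation. Suttle et al. (2023) adapt to an unknown mixing time, which still enters their bounds. Ganesh and Aggarwal (2025) allow unichain models, a class that excludes the stay-or-switch example. Many of these papers permit approximate critics, which our convergence theorems do not.

**Exploration.** The closest result is that of Hu, Ji and Telgarsky (2022). They control mixing along a batched natural actor–critic path through its implicit bias, assuming that the maximum-entropy optimal policy is ergodic. Here every optimal policy may abandon most states. Khodadadian et al. (2023) add random exploration, and Zhang, Tachet des Combes and Laroche (2022) use a decaying regularizer together with uniform ergodicity.

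**Global convergence of softmax updates.** Agarwal et al. (2021) prove optimality of exact gradient ascent when the start distribution has full support. Laroche and Tachet des Combes (2021) treat exact updates in which every state receives infinite total weight. Mei et al. (2024) and Robertson et al. (2025) obtain exploration and optimality for sampled updates in bandits and finite-horizon problems. Section 7 shares with this literature the use of the conserved sum of logits. It derives infinite state weights for a learned critic on a trajectory that is never reset.

**Stochastic approximation.** Younes (1999) studies algorithms whose ergodicity deteriorates at infinity and shows that they can diverge. Andrieu, Moulines and Priouret (2005) obtain stability by truncation. Tadić (2015) derives Łojasiewicz rates on the event that the iterates are bounded. To pass from finite gradient energy to last-iterate stationarity, we use a unit-time window argument as in W. B. Wu (2026, Section 3.2); see also Bertsekas and Tsitsiklis (2000).

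**Geometric tools.** Lemma 3.1 is a variant of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005), which Gelfand et al. (2010) applied to herding. Lemma 6.1 uses Kurdyka's (1998) curve of nearly minimal gradients and is related to the finiteness of asymptotic critical values (Kurdyka, Orro and Simon, 2000). The softmax inequality of Mei et al. (2020) measures the gap to the optimum and has a policy-dependent coefficient. Ours measures the distance to a finite set and has a fixed coefficient.

**Organization.** Section 2 gives the assumptions and Markov chain estimates. Section 3 proves (1.2). Sections 4 and 5 establish critic tracking and convergence, and Section 6 proves the rate. Section 7 treats discounting, Section 8 gives the lower bound, and Section 9 states the limitations.

## 2 Setup and hitting-time estimates

Unmarked norms are Euclidean. The sigma-field $\mathcal F_t$ contains the history up to and including $s_t$ and $\theta_t$, and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$.

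**Assumption 2.1 (Environment and policy).** The state set $\mathcal S$ has $m$ elements, the action set $\mathcal A$ is finite, and $r(s,a)\in[0,1]$. The kernel $P(s'\mid s,a)$ is communicating: every state can be reached from every other under some sequence of actions. For features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$,

$$
\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle .
$$

Given $\mathcal F_t$, the pair $(a_t,s_{t+1})$ has law $\pi_{\theta_t}(a\mid s_t)P(s'\mid s_t,a)$.

The score is

$$
\psi_\theta(s,a)=\nabla\log\pi_\theta(a\mid s)=\sum_{a'}\pi_\theta(a'\mid s)\{\phi(s,a)-\phi(s,a')\}. \tag{2.1}
$$

It has norm at most $2$ and is $1$-Lipschitz in $\theta$. Let $\mathcal N$ be the finite set of differences $\phi(s,a)-\phi(s,a')$. Let $\chi\ge1$ be the least number such that, for every nonempty linearly independent $\mathcal B\subset\mathcal N$,

$$
\|x\|\le\chi\max_{\xi\in\mathcal B}|\langle x,\xi\rangle|\qquad(x\in\operatorname{span}\mathcal B).
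$$

Put $\kappa=(11\chi)^d$.

**Assumption 2.2 (Average-reward stepsizes).** In (1.1), $\rho_1\in[0,1]$, while $s_1,v_1,\theta_1$ are arbitrary. For some $b\in(0,1)$,

$$
\beta_t=t^{-b},\qquad \alpha_t=t^{\nu-1},\qquad 0\le\nu\le\frac{\sigma}{100m\kappa},\qquad \sigma=\min\Big\{\frac b5,\frac{1-b}2\Big\}.
$$

The state chain $P_\theta$ is irreducible and may be periodic. Write $\mu_\theta$ for its invariant law, $D_\theta=\operatorname{diag}(\mu_\theta)$, $r_\theta$ for the expected one-step reward, and $J(\theta)=\mu_\theta r_\theta$. The bias $h_\theta$ solves $(I-P_\theta)h_\theta=r_\theta-J(\theta)$ and is unique up to a constant. With

$$
q_\theta(s,a,s')=\mu_\theta(s)\pi_\theta(a\mid s)P(s'\mid s,a),
$$

the policy gradient theorem (Sutton et al., 2000; Marbach and Tsitsiklis, 2001) states that, for every constant $\rho$,

$$
\nabla J(\theta)=\sum_{s,a,s'}q_\theta(s,a,s')\{r(s,a)-\rho+h_\theta(s')-h_\theta(s)\}\psi_\theta(s,a). \tag{2.2}
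$$

We also use the Markov chain tree theorem (Leighton and Rivest, 1986). If a stochastic matrix $Q$ has exactly one closed class, its invariant law is proportional to

$$
w_s(Q)=\sum_{\mathcal T}\prod_{(x\to y)\in\mathcal T}Q(x,y),
$$

where $\mathcal T$ ranges over spanning trees directed toward $s$.

**Lemma 2.3 (Smoothness without mixing).** For $u:\mathcal S\to\mathcal A$, put $\Phi_u=\sum_s\phi(s,u(s))$. There are $w_u\ge0$, not all zero, and $J_u\in[0,1]$ such that

$$
J(\theta)=\frac{\sum_uw_uJ_ue^{\langle\theta,\Phi_u\rangle}}{\sum_uw_ue^{\langle\theta,\Phi_u\rangle}}. \tag{2.3}
$$

Consequently $\|\nabla J\|\le m$, and $\nabla J$ is $m^2$-Lipschitz.

*Proof.* The weight $w_s(Q)$ is linear in each row other than $s$ and does not involve row $s$. If $P^u$ is the chain under $u$, it follows that

$$
w_s(P_\theta)\pi_\theta(a\mid s)=\sum_{u:\,u(s)=a}w_s(P^u)\prod_x\pi_\theta(u(x)\mid x).
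$$

The product is $e^{\langle\theta,\Phi_u\rangle}$ times a factor independent of $u$. This gives (2.3) with $w_u=\sum_sw_s(P^u)$ and $w_uJ_u=\sum_sw_s(P^u)r(s,u(s))$.

Under the law proportional to $w_ue^{\langle\theta,\Phi_u\rangle}$, the gradient is $\operatorname{Cov}(J_u,\Phi_u)$ and the Hessian is $\mathbb E[(J_u-J)(\Phi_u-\mathbb E\Phi_u)^{\otimes2}]$. The bounds follow from $\|\Phi_u\|\le m$. ∎

Let $H(\theta)$ be the maximum, over $s$ and $s'$, of the expected positive time for $P_\theta$ to reach $s'$ from $s$. Kac's formula gives $\mu_\theta(s)\ge1/H(\theta)$, and hence $H(\theta)\ge m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal S}$ onto the vectors with zero sum.

**Lemma 2.4 (Hitting-time estimates).** For all $\theta,\theta'$ and $f\in\mathbb R^{\mathcal S}$,

$$
\operatorname{sp}(f)\le H(\theta)\|(I-P_\theta)f\|_\infty,\qquad \operatorname{sp}(h_\theta)\le H(\theta), \tag{2.4}
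$$

$$
\langle f,D_\theta(I-P_\theta)f\rangle\ge2H(\theta)^{-4}\|\Pi f\|^2, \tag{2.5}
$$

$$
\operatorname{sp}(h_{\theta'}-h_\theta)\le5H(\theta)H(\theta')\|\theta'-\theta\|, \tag{2.6}
$$

$$
H(\theta')\le2H(\theta)e^{4m\|\theta'-\theta\|}. \tag{2.7}
$$

*Proof.* By optional stopping, $f(s)-f(s')$ is the expected sum of $(I-P_\theta)f$ along the path from $s$ until it hits $s'$. This proves (2.4).

By stationarity, the left side of (2.5) equals

$$
\mathcal E=\tfrac12\sum_{s,s'}\mu_\theta(s)P_\theta(s,s')\{f(s)-f(s')\}^2.
$$

Write $H=H(\theta)$. Jensen's inequality gives $\|(I-P_\theta)f\|_\infty^2\le2H\mathcal E$. Hence $\|\Pi f\|^2\le m\operatorname{sp}(f)^2/4\le H^4\mathcal E/2$.

For (2.6), put $\Delta=\|\theta'-\theta\|$. The two policies differ by at most $2\Delta$ in $\ell_1$ at every state. Therefore

$$
(I-P_{\theta'})(h_{\theta'}-h_\theta)=r_{\theta'}-r_\theta-J(\theta')+J(\theta)+(P_{\theta'}-P_\theta)h_\theta
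$$

has supremum norm at most $(2+m+2H)\Delta\le5H\Delta$. Apply (2.4) at $\theta'$.

Finally, corresponding entries of $P_\theta$ and $P_{\theta'}$ differ by a factor of at most $e^{2\Delta}$. By the tree theorem, invariant probabilities differ by a factor of at most $e^{4m\Delta}$, and so do mean return times. For $s\ne s'$, replace row $s'$ of both matrices by a unit mass at $s$. Each modified chain has one closed class. Its mean return time to $s'$ is one plus the original hitting time from $s$, so the same comparison proves (2.7). ∎

## 3 A logarithmic growth theorem

Because (2.7) is exponential, a displacement bound that is polynomial in $\tau_t$ would not give polynomial hitting times. We begin with a deterministic lemma. For $R>0$, define

$$
\mathcal N_R(x)=\{\xi\in\mathcal N:|\langle x,\xi\rangle|\le R\}.
$$

**Lemma 3.1 (Motion across slabs).** Suppose a finite sequence in $\mathbb R^d$ satisfies $x_{k+1}=x_k+p_k+z_k$, where

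$$
p_k\in\operatorname{span}\mathcal N_R(x_k),\qquad \|x_{k+1}-x_k\|\le R,\qquad \sum_k\|z_k\|\le R.
$$

Then $\|x_j-x_i\|\le\kappa R$ for all $i,j$.

*Proof.* For $i\le j$, let $W_{ij}$ be the span of $\bigcup_{i\le k\le j}\mathcal N_R(x_k)$. Put $\kappa_l=(11\chi)^l$. We prove by induction on $l$ that $\dim W_{ij}\le l$ implies $\|x_j-x_i\|\le\kappa_lR$.

The component of $x_j-x_i$ orthogonal to $W_{ij}$ comes only from the $z_k$, so its norm is at most $R$. This settles $l=0$.

Now suppose $W=W_{ij}$ has dimension $l\ge1$. Let $k$ be the least index with $W_{ik}=W$. The induction hypothesis applies to each interval $[i,k']$ with $k'<k$. Allowing one further step, all of $x_i,\dots,x_k$ lie within $(\kappa_{l-1}+1)R$ of $x_i$. The sets $\mathcal N_R(x_i),\dots,\mathcal N_R(x_k)$ together contain a basis of $W$. Each member $\xi$ of that basis has norm at most $2$, so

$$
|\langle x_i,\xi\rangle|\le(2\kappa_{l-1}+3)R.
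$$

The projection of $x_i$ onto $W$ therefore has norm at most $\chi(2\kappa_{l-1}+3)R$. Taking the greatest $k$ with $W_{kj}=W$ gives the same bound for $x_j$. Thus

$$
\|x_j-x_i\|\le R+2\chi(2\kappa_{l-1}+3)R\le\kappa_lR. \qquad∎
$$

**Theorem 3.2 (Logarithmic growth for bounded signals).** Let $(s_t)$ be any adapted sequence of states, and let $a_t$ have conditional law $\pi_{\theta_t}(\cdot\mid s_t)$. Suppose

$$
\theta_{t+1}=\theta_t+\alpha_tc_t\psi_{\theta_t}(s_t,a_t),\qquad |c_t|\le1,
$$

with deterministic $\alpha_t\in(0,1]$, and put $\tau_t=3+\sum_{k\le t}\alpha_k$. There is a random variable $Z\ge0$ with $\mathbb EZ\le2|\mathcal A|$ such that

$$
\boxed{\ \|\theta_t-\theta_1\|\le\kappa(2\log\tau_t+Z)\quad\text{for all }t.\ } \tag{3.1}
$$

*Proof.* Put $R_t=2\log\tau_t>2$, and abbreviate $\pi(a)=\pi_{\theta_t}(a\mid s_t)$. Call $(a,a')$ *separated* if

$$
|\langle\theta_t,\phi(s_t,a)-\phi(s_t,a')\rangle|=|\log\{\pi(a)/\pi(a')\}|>R_t.
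$$

Use (2.1) to write $\theta_{t+1}-\theta_t=p_t+z_t$, where $z_t$ collects the terms for which $(a_t,a')$ is separated. Then $p_t\in\operatorname{span}\mathcal N_{R_t}(\theta_t)$.

In a separated pair, one action has probability at most $e^{-R_t}$. Hence

$$
\mathbb E_t\|z_t\|\le2\alpha_t\sum_{(a,a')\text{ separated}}\pi(a)\pi(a')\le4|\mathcal A|\,\alpha_t\tau_t^{-2}.
$$

Since $\sum_t\alpha_t\tau_t^{-2}\le\int_3^\infty x^{-2}\,dx$, the variable $Z=\sum_t\|z_t\|$ has mean at most $2|\mathcal A|$. Each step has length at most $2$, and $R_t$ is increasing. Lemma 3.1 therefore applies pathwise to $\theta_1,\dots,\theta_t$ with $R=R_t+Z$. ∎

In (1.1), $\rho_t\in[0,1]$ and $|\Gamma_t\delta_t|\le1$, so the theorem applies however inaccurate the critic is. Fix

$$
\zeta=\sigma/12 .
$$

**Corollary 3.3 (Polynomial hitting times).** Under Assumptions 2.1 and 2.2, almost surely, for all large $t$,

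$$
H(\theta_t)\le t^\zeta,\qquad \min_{s,a}\pi_{\theta_t}(a\mid s)\ge t^{-\zeta}. \tag{3.2}
$$

*Proof.* By (2.7) and (3.1), $H(\theta_t)=O(\tau_t^{8m\kappa})$. The score bound gives $1/\pi_{\theta_t}(a\mid s)=O(\tau_t^{4\kappa})$. Now use $\tau_t=O(t^\nu\log t)$ and $8m\kappa\nu<\zeta$. ∎

## 4 The probability input and critic tracking

Assumptions 2.1 and 2.2 hold throughout Sections 4–6. An $O(\cdot)$ bound holds almost surely for all large indices. Its finite constant may depend on the environment and the sample path.

Divide time into blocks $[t_k,t_{k+1})$, where

$$
t_1=1,\qquad t_{k+1}=t_k+\ell_k,\qquad \ell_k=\lceil t_k^{b/2}\rceil .
$$

Within block $k$, write $n=t_k$, $n'=t_{k+1}$, and

$$
B_k=\ell_k\beta_n,\qquad S_k=1+\operatorname{sp}(v_n),\qquad \eta_k=\ell_k\alpha_n/S_k.
$$

The choice of $\sigma$ gives $B_k\le2n^{-\sigma}$ and $\alpha_n/\beta_n\le n^{-\sigma}$. Also $1+\operatorname{sp}(v_{t+1})\le(1+\beta_t)\{1+\operatorname{sp}(v_t)\}$. Thus, for $n\le t\le n'$,

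$$
\|\theta_t-\theta_n\|\le2B_kn^{-\sigma},\qquad |\rho_t-\rho_n|\le B_k,\qquad \|v_t-v_n\|_\infty=O(B_kS_k). \tag{4.1}
$$

The ratios $\alpha_t/\alpha_n$, $\beta_t/\beta_n$ and $\Gamma_t/\Gamma_n$ are all $1+O(n^{-\sigma})$.

**Lemma 4.1 (Block frequencies).** Let $\widehat q_k$ be the empirical law of $(s_t,a_t,s_{t+1})$ over block $k$. Then

$$
\|\widehat q_k-q_{\theta_n}\|_1=O(n^{\zeta-\sigma}).
$$

*Proof.* For each $(s,a,s')$, the variables

$$
\mathbf 1\{s_t=s,a_t=a,s_{t+1}=s'\}-\mathbf 1\{s_t=s\}\pi_{\theta_t}(a\mid s)P(s'\mid s,a)
$$

are martingale differences bounded by one. By Azuma's inequality, their block average exceeds $n^{-\sigma}$ in absolute value with probability at most

$$
2\exp(-\ell_kn^{-2\sigma}/2)\le2\exp(-n^{b/10}/2).
$$

Let $\widehat\mu$ be the first marginal of $\widehat q_k$. Borel–Cantelli and (4.1) give

$$
\widehat q_k(s,a,s')=\widehat\mu(s)\pi_{\theta_n}(a\mid s)P(s'\mid s,a)+O(n^{-\sigma}). \tag{4.2}
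$$

The first and last marginals of $\widehat q_k$ differ by at most $2/\ell_k$ in $\ell_1$. Summing (4.2) over $(s,a)$ therefore yields $\|\widehat\mu(I-P_{\theta_n})\|_1=O(n^{-\sigma})$.

If $\|f\|_\infty\le1$, then (2.4) provides a solution of $(I-P_{\theta_n})F=f-\mu_{\theta_n}f$ with $\|F\|_\infty\le H(\theta_n)$. By (3.2), uniformly in $f$,

$$
(\widehat\mu-\mu_{\theta_n})f=\widehat\mu(I-P_{\theta_n})F=O(n^{\zeta-\sigma}).
$$

Substitute this in (4.2). ∎

**Lemma 4.2 (A scalar recursion).** Let $0\le p<1-b$ and $w>0$. If $x_k\ge0$ and

$$
x_{k+1}\le(1-B_kt_k^{-p})x_k+CB_kt_k^{-p-w}
$$

for all large $k$, then $x_k=O(t_k^{-w})$.

*Proof.* We have $(t_{k+1}/t_k)^w=1+O(B_kt_k^{b-1})=1+o(B_kt_k^{-p})$. Hence $\bar x_k=t_k^wx_k$ eventually satisfies

$$
\bar x_{k+1}\le(1-\tfrac12B_kt_k^{-p})\bar x_k+2CB_kt_k^{-p}\le\max\{\bar x_k,4C\}. \qquad∎
$$

**Proposition 4.3 (Reduction to gradient ascent).** We have

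$$
|\rho_t-J(\theta_t)|+\operatorname{sp}(v_t-h_{\theta_t})=O(t^{-\sigma/2}). \tag{4.3}
$$

Moreover, $y_k=\theta_{t_k}$ satisfies

$$
y_{k+1}=y_k+\eta_k\{\nabla J(y_k)+\varepsilon_k\},\qquad \|\varepsilon_k\|=O(t_k^{-\sigma/2}). \tag{4.4}
$$

*Proof.* *Step 1: freezing a block.* Put

$$
\bar\delta(s,a,s')=r(s,a)-\rho_n+v_n(s')-v_n(s),\qquad e_k=\Pi(v_n-h_{\theta_n}),\qquad L_k=D_{\theta_n}(I-P_{\theta_n}).
$$

Then $|\bar\delta|\le S_k$. By (4.1), $\delta_t=\bar\delta(s_t,a_t,s_{t+1})+O(n^{-\sigma}S_k)$ throughout the block. Sum (1.1) over the block and apply Lemma 4.1. Using the equation for $h_{\theta_n}$ in the second line, we obtain

$$
\rho_{n'}=\rho_n+B_k\{J(\theta_n)-\rho_n+O(n^{\zeta-\sigma})\}, \tag{4.5}
$$

$$
v_{n'}=v_n+B_k\{-L_ke_k+(J(\theta_n)-\rho_n)\mu_{\theta_n}+O(n^{\zeta-\sigma}S_k)\}, \tag{4.6}
$$

$$
\theta_{n'}=\theta_n+\eta_k\Big\{\sum_{s,a,s'}q_{\theta_n}\bar\delta\,\psi_{\theta_n}+O(n^{\zeta-\sigma}S_k)\Big\}. \tag{4.7}
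$$

*Step 2: the gain estimate.* Lemma 2.3 and (4.1) give $J(\theta_{n'})-J(\theta_n)=O(B_kn^{-\sigma})$. Applying Lemma 4.2 to (4.5) with $p=0$ shows that $|\rho_n-J(\theta_n)|=O(n^{\zeta-\sigma})$.

*Step 3: the critic.* The matrix $D_{\theta_n}P_{\theta_n}$ has row and column sums at most one, so $\|L_k\|_{\mathrm{op}}\le2$. By (2.5) and (3.2),

$$
\|e_k-B_kL_ke_k\|^2\le(1-4B_kn^{-4\zeta}+4B_k^2)\|e_k\|^2 .
$$

Since $B_k=o(n^{-4\zeta})$, the norm eventually contracts by a factor of at most $1-\frac32B_kn^{-4\zeta}$.

By (2.6) and (4.1), the target $\Pi h_\theta$ moves by $O(B_kn^{2\zeta-\sigma})$ during the block. Also $S_k\le1+n^\zeta+2\|e_k\|$. Because $5\zeta<\sigma$, the part of the error in (4.6) proportional to $\|e_k\|$ can be absorbed into the contraction. This leaves

$$
\|e_{k+1}\|\le(1-B_kn^{-4\zeta})\|e_k\|+O(B_kn^{2\zeta-\sigma}).
$$

Lemma 4.2 with $p=4\zeta<1-b$ gives $\|e_k\|=O(n^{6\zeta-\sigma})=O(n^{-\sigma/2})$. In particular, $S_k=O(n^\zeta)$. Equations (4.1) and (2.6) extend both error bounds to all times in the block, which proves (4.3).

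*Step 4: the actor.* By (2.2), the sum in (4.7) equals $\nabla J(\theta_n)+O(\|e_k\|)$. The remaining error is $O(n^{2\zeta-\sigma})$. This proves (4.4). ∎

## 5 Almost-sure stationarity under parameter-dependent mixing

**Theorem 5.1 (Average-reward convergence).** Under Assumptions 2.1 and 2.2, there is a random $J_\infty\in[0,1]$ such that, almost surely,

$$
\boxed{\ \nabla J(\theta_t)\to0,\qquad J(\theta_t)\to J_\infty,\qquad \frac1T\sum_{t=1}^Tr_t\to J_\infty.\ }
$$

The critic satisfies (4.3). For all large $T$, the number of visits to each state–action pair by time $T$ is at least a positive random multiple of $T^{1-\sigma/6}$.

*Proof.* Write $g_k=\nabla J(y_k)$ and $J_k=J(y_k)$. Since $\eta_k\le\ell_k\alpha_{t_k}$, we have $\eta_k\to0$ and

$$
\sum_{j\ge k}\eta_j\|\varepsilon_j\|=O\Big(\sum_{t\ge t_k}t^{\nu-1-\sigma/2}\Big)=O(t_k^{-\sigma/4}). \tag{5.1}
$$

Once $\eta_k\le m^{-2}$, smoothness gives

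$$
J_{k+1}-J_k\ge\eta_k\langle g_k,g_k+\varepsilon_k\rangle-\frac{\eta_k}2\|g_k+\varepsilon_k\|^2=\frac{\eta_k}2\big(\|g_k\|^2-\|\varepsilon_k\|^2\big). \tag{5.2}
$$

As $J$ is bounded, $J_k$ converges and $\sum_k\eta_k\|g_k\|^2<\infty$.

We next check that the normalization does not halt the actor. If $\sum_k\eta_k<\infty$, then (4.4) makes $y_k$ bounded. By (2.4), (2.7) and (4.3), $S_k$ is then bounded too. This contradicts $\sum_k\ell_k\alpha_{t_k}=\infty$. Hence $\sum_k\eta_k=\infty$.

For large $k$, take the shortest window starting at $k$ whose steps $\eta_j$ sum to at least one. Their sum is at most two. Let $U$ be the sum of $\eta_j\|g_j\|$ over the window. Some index $j$ in it has $\|g_j\|\le U$, and $\|y_j-y_k\|\le U+O(t_k^{-\sigma/4})$. Smoothness and Cauchy–Schwarz give

$$
\|g_k\|\le(1+m^2)\Big(2\sum_{j\ge k}\eta_j\|g_j\|^2\Big)^{1/2}+O(t_k^{-\sigma/4}). \tag{5.3}
$$

Thus $g_k\to0$, and (4.1) extends the convergence to all times.

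By Lemma 4.1, the average reward in block $k$ is $J_k+O(t_k^{\zeta-\sigma})$. This proves the third limit. The same lemma and (3.2) show that each state–action pair has block frequency at least $t_k^{-2\zeta}-O(t_k^{\zeta-\sigma})$, which eventually exceeds $t_k^{-2\zeta}/2$. Summing over blocks proves the last assertion. ∎

## 6 Polynomial last-iterate rates

The iterates may tend to infinity, so a gradient inequality near a finite critical point is not enough. The representation (2.3) yields a global one.

We use three standard facts from semialgebraic geometry (van den Dries, 1998, Chapters 2, 3, 6 and 7).

1. Sets defined by polynomial inequalities and real quantifiers are semialgebraic.
2. A semialgebraic family of nonempty sets has a semialgebraic selection.
3. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, and the function is $C^1$ and monotone on each interval.

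**Lemma 6.1 (A uniform Łojasiewicz inequality).** Suppose the features are rational. There are $K,N\ge1$, depending only on the feature map, with the following property. For every communicating kernel and every reward function, there is a nonempty $\mathcal C\subset[0,1]$ with $|\mathcal C|\le N$ such that

$$
\operatorname{dist}(J(\theta),\mathcal C)\le K\|\nabla J(\theta)\|\qquad(\theta\in\mathbb R^d). \tag{6.1}
$$

*Proof.* *Step 1: a curve of small gradients.* Let $q$ be a common denominator of the features, and put $z_i=e^{\theta_i/q}$. By (2.3), $J$ and $\nabla_\theta J$ are rational functions of $z$ and the coefficients $(w_u,J_u)$. On the interval $I=J(\mathbb R^d)$, define

$$
\omega(x)=\inf\{\|\nabla J(\theta)\|:J(\theta)=x\}.
$$

For $\epsilon>0$, select $z(x)\in(0,\infty)^d$ at which $J=x$ and $\|\nabla J\|\le\omega(x)+\epsilon$. Choose the selection to be jointly semialgebraic in $x$, $\epsilon$ and the coefficients.

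There is an integer $N_0$, depending only on the features, with two properties. First, $\omega$ and all $z_i$ are $C^1$ and monotone between the points of a set $\mathcal C_0\subset[0,1]$ that contains the endpoints of $I$ and has at most $N_0$ elements. Second, each $z_i$ satisfies a nontrivial polynomial equation of degree at most $N_0$,

$$
\sum_jQ_{ij}(x)z_i(x)^j=0. \tag{6.2}
$$

To see the latter, describe the graph of $z_i$ by sign conditions on boundedly many polynomials of bounded degree. The graph has empty interior, so each of its points is a zero of one of these polynomials that does not vanish identically. Their product gives (6.2).

*Step 2: the length of the curve.* For every complex root of every nonzero $Q_{ij}$, add its nearest point in $[0,1]$ to $\mathcal C_0$. Call the resulting set $\mathcal C_\epsilon$. It has at most $N=N_0+dN_0(N_0+1)$ elements.

Fix $x\in I$ with $\Delta=\operatorname{dist}(x,\mathcal C_\epsilon)>0$, and put $X=[x-\Delta/2,x+\Delta/2]\subset I$. Every root is at distance at least $\Delta$ from $x$. Factoring each nonzero $Q_{ij}$ gives

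$$
\big|\log|Q_{ij}(x')/Q_{ij}(x)|\big|\le N_0\qquad(x'\in X).
$$

At $x'$, the two largest terms of (6.2) in absolute value, with indices $j\ne l$, differ by a factor of at most $N_0$. Therefore

$$
\left|\log z_i(x')-\frac{\log|Q_{il}(x)/Q_{ij}(x)|}{j-l}\right|\le3N_0.
$$

Thus $\log z_i(X)$ is covered by at most $(N_0+1)^2$ intervals of length $6N_0$. Since $z_i$ is continuous and monotone on $X$, the curve $\theta=q\log z$ has length at most $K_0=6qdN_0(N_0+1)^2$ over $X$.

*Step 3: the inequality.* By monotonicity, $\omega\le\omega(x)$ on one half of $X$. Along that half, $J$ changes by $\Delta/2$. Hence

$$
\operatorname{dist}(x,\mathcal C_\epsilon)\le2K_0\{\omega(x)+\epsilon\}\qquad(x\in I).
$$

Regard $\mathcal C_\epsilon$ as a point of $[0,1]^N$, with repetitions if necessary, and let $\epsilon\downarrow0$ along a convergent subsequence. This proves (6.1) with $K=2K_0$. ∎

**Theorem 6.2 (An environment-independent exponent).** In Theorem 5.1, suppose the features are rational and $\nu>0$. Put $c=\nu/(1+76mKN)$. Almost surely,

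$$
\boxed{\ |J(\theta_t)-J_\infty|+\|\nabla J(\theta_t)\|^2=O(t^{-c}).\ }
$$

*Proof.* Choose a large index $k_0$, and define

$$
T_k=\sum_{k_0\le j<k}\eta_j,\qquad \lambda_k=(1+T_k)^{-1}.
$$

Since $\sum_{j\le k}\eta_j=O(t_k^\nu)$ and $\nu<\sigma/2$, we may arrange that $\|\varepsilon_k\|\le\lambda_{k+1}$ and $\eta_k\le m^{-2}$ for all $k\ge k_0$.

*Step 1: ascent controls displacement.* Put

$$
W_j(x)=\int_0^x\frac{dz}{\operatorname{dist}(z,\mathcal C)+\lambda_{j+1}}.
$$

We claim that

$$
W_j(J_{j+1})-W_j(J_j)\ge\frac{\eta_j\|g_j\|}{6K}-\eta_j\lambda_{j+1}. \tag{6.3}
$$

If $\|g_j\|\ge2\lambda_{j+1}$, then (5.2) gives $J_{j+1}\ge J_j+\frac38\eta_j\|g_j\|^2$. On the interval between $J_j$ and this lower bound, (6.1) and $\eta_j\|g_j\|\le1$ show that the denominator is at most $2K\|g_j\|$. This proves (6.3) in the first case. Otherwise, the left side is at least $-\eta_j\lambda_{j+1}/2$, while the right side is at most $-2\eta_j\lambda_{j+1}/3$.

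The functions $W_j$ are nonnegative and increase with $j$. The sum of the left sides of (6.3) over $k_0\le j<k$ is therefore at most $W_{k-1}(1)\le2N\log(2+T_k)$. Also $\sum_{k_0\le j<k}\eta_j\lambda_{j+1}\le\log(1+T_k)$. Consequently

$$
\|y_k-y_{k_0}\|\le\sum_{k_0\le j<k}\eta_j(\|g_j\|+\lambda_{j+1})\le19KN\log(2+T_k).
$$

*Step 2: the effective time.* Put $p=76mKN$. By (2.4), (2.7) and (4.3), the preceding bound gives $S_k=O((2+T_k)^p)$. Hence, for some $c_0>0$ and all large $k$,

$$
(2+T_{k+1})^{p+1}-(2+T_k)^{p+1}\ge(2+T_k)^p\eta_k\ge c_0\ell_k\alpha_{t_k}.
$$

Summing yields $1/T_k=O(t_k^{-c})$.

*Step 3: convergence in effective time.* Put $\Delta_k=J_\infty-J_k$ and $E_k=\Delta_k+\lambda_k$. We have

$$
\eta_k\|\varepsilon_k\|^2\le\eta_k\lambda_k\lambda_{k+1}=\lambda_k-\lambda_{k+1}.
$$

Summing (5.2) therefore gives

$$
0\le\sum_{j\ge k}\eta_j\|g_j\|^2\le2\Delta_k+\lambda_k\le2E_k. \tag{6.4}
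$$

In particular, $E_k>0$ and $|\Delta_k|\le E_k$.

Since $g_k\to0$, (6.1) implies $J_\infty\in\mathcal C$. As $\mathcal C$ is finite, $|\Delta_k|\le K\|g_k\|$ for large $k$. Using (5.2) and $\lambda_{k+1}\ge\lambda_k/2$,

$$
E_{k+1}\le E_k-\frac{\eta_k\Delta_k^2}{2K^2}-\frac{\eta_k\lambda_k^2}4\le E_k-\frac{\eta_kE_k^2}{8K^2}.
$$

Thus $1/E_{k+1}\ge1/E_k+\eta_k/(8K^2)$, and $E_k=O(1/T_k)=O(t_k^{-c})$. Equations (6.4) and (5.3) bound the gradient, and (4.1) extends both bounds to all times. ∎

## 7 Discounting and a global-optimality refinement

Let $\gamma\in(0,1)$, and give each state–action pair its own logit $\theta(s,a)$. The discounted recursion is

$$
\begin{aligned}
\delta_t&=r_t+\gamma v_t(s_{t+1})-v_t(s_t),\\
v_{t+1}&=v_t+\beta_t\delta_t\mathbf 1_{s_t},\qquad
\theta_{t+1}=\theta_t+\alpha_t\delta_t\psi_{\theta_t}(s_t,a_t).
\end{aligned}\tag{7.1}
$$

Write $M=(1-\gamma)^{-1}$ and $\pi_t=\pi_{\theta_t}$. Let $V_t=(I-\gamma P_{\theta_t})^{-1}r_{\theta_t}$ be the value of $\pi_t$, and let $V^*$ be the optimal value function.

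**Theorem 7.1 (Global optimality on one trajectory).** Suppose Assumption 2.1 holds with tabular features, and $v_1\in[0,M]^{\mathcal S}$. Let $\alpha_t,\beta_t\in(0,1]$ be deterministic and nonincreasing, with

$$
\sum_t\alpha_t=\infty,\qquad \sum_t\beta_t^2<\infty,\qquad \alpha_t\le\frac{(1-\gamma)^3}{m}\beta_t\quad\text{for all large }t.
$$

Then (7.1) satisfies, almost surely,

$$
\boxed{\ V_t\to V^*,\qquad v_t\to V^*,\ }
$$

and $\sum_t\alpha_t\mathbf 1\{s_t=s,a_t=a\}=\infty$ for every $(s,a)$.

*Proof.* The critic stays in $[0,M]^{\mathcal S}$, so $|\delta_t|\le M$. Write $(Pf)(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$, and define

$$
e_t=v_t-V_t,\qquad X_t=\mathbb E_t\,e_t(s_{t+1})^2,
$$

$$
A_t(s,a)=(r+\gamma PV_t)(s,a)-V_t(s),
$$

$$
\widehat A_t(s,a)=(r+\gamma Pv_t)(s,a)-\sum_{a'}\pi_t(a'\mid s)(r+\gamma Pv_t)(s,a').
$$

The entries of $e_t$ and $\widehat A_t$ are bounded by $M$ in absolute value. The constants in Steps 1 and 2 are deterministic.

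*Step 1: approximate improvement at every state.* The conditional mean of the actor increment at $(s_t,a)$ is $\alpha_t\pi_t(a\mid s_t)\widehat A_t(s_t,a)$. Write this as $\alpha_t\{g(a)+z(a)\}$, where

$$
g(a)=\pi_t(a\mid s_t)A_t(s_t,a),\qquad z(a)=\gamma\pi_t(a\mid s_t)\{(Pe_t)(s_t,a)-(P_{\theta_t}e_t)(s_t)\}.
$$

Bounding a variance by a second moment and using Jensen's inequality gives $\|z\|^2\le X_t$. Hence $\langle g,g+z\rangle\ge-X_t/4$.

The matrix $G_t=(I-\gamma P_{\theta_t})^{-1}$ has entries in $[0,M]$. Differentiating the Bellman equation gives

$$
\frac{\partial V_t(x)}{\partial\theta(s,a)}=G_t(x,s)\pi_t(a\mid s)A_t(s,a).
$$

The second derivatives are uniformly bounded, because $G_t$ and the first two derivatives of the softmax are. Taylor's theorem yields, for every state $x$,

$$
\mathbb E_t\{V_{t+1}(x)-V_t(x)\}\ge-\tfrac14M\alpha_tX_t-C\alpha_t^2. \tag{7.2}
$$

*Step 2: the critic error along the trajectory.* Since $\mathbb E_t\delta_t=\gamma\mathbb E_te_t(s_{t+1})-e_t(s_t)$,

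$$
e_t(s_t)\mathbb E_t\delta_t\le-(1-\gamma/2)e_t(s_t)^2+\tfrac\gamma2X_t. \tag{7.3}
$$

We telescope these terms along the path, as in worst-case analyses of temporal-difference learning (Schapire and Warmuth, 1996). Define the bounded process

$$
\Lambda_t=\tfrac12\|e_t\|^2-M\sum_xV_t(x)-(1-\gamma/2)\beta_te_t(s_t)^2.
$$

Because $\|e_{t+1}-e_t\|=O(\beta_t)$, the increment of its first two terms is

$$
\beta_t\delta_te_t(s_t)-\sum_x\{M+e_t(x)\}\{V_{t+1}(x)-V_t(x)\}+O(\beta_t^2).
$$

The weights $M+e_t(x)$ lie in $[0,2M]$, so the one-sided bound (7.2) suffices. The conditional increment of the third term is

$$
(1-\gamma/2)\beta_t\{e_t(s_t)^2-X_t\}+O(\beta_t^2+\beta_t-\beta_{t+1}).
$$

Adding these and using (7.3), for large $t$,

$$
\mathbb E_t\Lambda_{t+1}-\Lambda_t\le-\{(1-\gamma)\beta_t-\tfrac12mM^2\alpha_t\}X_t+C(\beta_t^2+\beta_t-\beta_{t+1}).
$$

The expression in braces is at least $(1-\gamma)\beta_t/2$. Summation gives $\mathbb E\sum_t\beta_tX_t<\infty$. Shifting the index by one gives

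$$
\sum_t\beta_te_t(s_t)^2<\infty\quad\text{almost surely}. \tag{7.4}
$$

By (7.2), the process $V_t(x)+\sum_{k<t}(M\alpha_kX_k/4+C\alpha_k^2)$ is an $L^1$-bounded submartingale. Hence $V_t\to V_\infty$ and $A_t\to A_\infty$ almost surely.

*Step 3: exploration.* Call $s$ *active* if $\sum_t\alpha_t\mathbf 1\{s_t=s\}=\infty$. At least one state is active.

The martingale part of $\theta_t$ converges almost surely, since $\sum_t\alpha_t^2<\infty$. Add its remaining tail to $\theta_t$ to obtain $\widetilde\theta_t=\theta_t+o(1)$. Then

$$
\widetilde\theta_{t+1}(s,a)-\widetilde\theta_t(s,a)=\alpha_t\mathbf 1\{s_t=s\}\pi_t(a\mid s)\widehat A_t(s,a).
$$

In particular, $\sum_a\widetilde\theta_t(s,a)$ is constant in $t$. Fix an active state $s$, and put

$$
Y_t(a)=e^{-\widetilde\theta_t(s,a)},\qquad \omega_t=\frac{\alpha_t\mathbf 1\{s_t=s\}}{\sum_ae^{\theta_t(s,a)}},\qquad \Omega_t=\sum_{k<t}\omega_k.
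$$

The increments of $\widetilde\theta_t$ tend to zero, so

$$
Y_{t+1}(a)-Y_t(a)=-\{1+o(1)\}\,\omega_t\widehat A_t(s,a). \tag{7.5}
$$

It follows that $Y_t(a)=O(1+\Omega_t)$.

Suppose $\Omega_t$ were bounded. All logits at $s$ would then be bounded below, and their conserved sum would bound them above. Activity of $s$ would force $\Omega_t\to\infty$, a contradiction. Thus $\Omega_t\to\infty$. For every $a$ and some $c_0>0$,

$$
\sum_t\alpha_t\mathbf 1\{s_t=s\}\pi_t(a\mid s)=\sum_t\omega_te^{\theta_t(s,a)}\ge c_0\sum_t\frac{\omega_t}{1+\Omega_t}=\infty.
$$

Another application of $L^2$ martingale convergence shows that

$$
\sum_t\alpha_t\mathbf 1\{s_t=s,a_t=a,s_{t+1}=s'\}=\infty
$$

whenever $P(s'\mid s,a)>0$. Since $\sum_t(\alpha_t-\alpha_{t+1})<\infty$, each such $s'$ is active. The environment is communicating, so every state is active. This proves the assertion about visits.

*Step 4: optimality.* Fix $s$, and put $d_t=|v_t(s)-V_\infty(s)|=|e_t(s)|+o(1)$. Activity and (7.4) imply $\liminf d_t=0$. The sequence $d_t$ changes only at visits to $s$, and then by at most $M\beta_t$. Each sufficiently late passage from below $\epsilon$ to above $2\epsilon$ therefore adds at least $\epsilon^3/(8M)$ to (7.4). There are finitely many such passages, so $d_t\to0$.

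It follows that $\widehat A_t\to A_\infty$. If $A_\infty(s,a)>0$, then (7.5) and $\Omega_t\to\infty$ would make the positive quantity $Y_t(a)$ negative. Hence

$$
V_\infty(s)\ge\max_a(r+\gamma PV_\infty)(s,a)\qquad(s\in\mathcal S).
$$

Iterating the Bellman operator gives $V_\infty\ge V^*$. The reverse inequality holds for every $V_t$, which completes the proof. ∎

## 8 A feature-dependent rate lower bound

When parameters are shared, improving the policy can itself suppress the transitions needed for further learning. The following example shows that no choice of critic or stepsizes avoids this effect.

**Proposition 8.1 (No universal exponent).** For each integer $k\ge2$, there is a two-state communicating environment with rational features in $\mathbb R^3$ that has the following property. Every on-policy recursion $\theta_{t+1}=\theta_t+c_t\psi_{\theta_t}(s_t,a_t)$, with arbitrary finite $\mathcal F_{t+1}$-measurable scalars $c_t$, satisfies

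$$
\sum_t\|\nabla J(\theta_t)\|^k=\infty\quad\text{almost surely}.
$$

In particular, a rate $\|\nabla J(\theta_t)\|^2=O(t^{-c})$ requires $c\le2/k$.

*Proof.* Take $\mathcal S=\{1,2\}$. An action is a pair $(x,z)$ with $x\in\{0,\pm(1-1/k),\pm1\}$ and $z\in\{0,1\}$. The state switches exactly when $x=0$. Set

$$
r=\frac{1+x}4+\frac z2,\qquad \phi(s,(x,z))=\tfrac12\big(x,\ z\mathbf 1\{s=1\},\ z\mathbf 1\{s=2\}\big).
$$

For $\theta=(\theta^0,\theta^1,\theta^2)$, the law of $x$ is proportional to $e^{\theta^0x/2}$ in both states. The invariant state law is therefore uniform. With $p_s=(1+e^{-\theta^s/2})^{-1}$,

$$
J=\frac{1+\mathbb Ex+p_1+p_2}4,\qquad \partial_0J=\frac{\operatorname{Var}(x)}8,\qquad \partial_sJ=\frac{p_s(1-p_s)}8>0.
$$

Put $w=e^{-|\theta^0|/2}$. One of the values $\pm1$ is a most likely value of $x$ and has probability at least $1/5$. Its neighbor, at distance $1/k$, has probability at least $w^{1/k}/5$. Thus $\operatorname{Var}(x)\ge w^{1/k}/(25k^2)$, and

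$$
\mathbb P(x=0)\le w\le\{200k^2\|\nabla J(\theta)\|\}^k.
$$

On the event that the series in the statement is finite, the conditional Borel–Cantelli lemma allows only finitely many switches. One state $s$ is then eventually never visited. Its coordinate $\theta_t^s$ stops changing, so $\partial_sJ(\theta_t)$ is eventually a positive constant. This contradicts finiteness of the series. ∎

## 9 Discussion and scope

Uniform ergodicity is unnecessary for softmax actor–critic in finite communicating environments. With shared parameters, the geometry of the score limits how fast the policy can become deterministic. This limit holds before the critic has learned anything, which breaks the circular dependence between exploration and estimation. With tabular parameters and discounting, statewise improvement controls the critic directly, and exploration spreads from each active state to its successors.

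**Scope.** The convergence theorems use a tabular critic, although Theorem 3.2 applies to any bounded signal. The average-reward result includes the factor $\Gamma_t$ and proves stationarity, not global optimality. Its stepsize threshold is explicit but exponentially small in $d$. The rate in Theorem 6.2 is asymptotic, its prefactor is random, and $K$ and $N$ are not computed. Proposition 8.1 shows that the rate exponent must depend on the features. It does not show that our restriction on $\nu$ is necessary for convergence. Theorem 7.1 gives no rate; even exact softmax gradient ascent can take exponential time (Li et al., 2023).

**Remaining questions.** We do not know whether the tabular average-reward recursion reaches the optimal gain in every communicating environment, or whether Theorem 5.1 holds with $\Gamma_t\equiv1$. The best constant in (3.1) for a given feature map is also unknown.

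## References

- Agarwal, A., Kakade, S. M., Lee, J. D. and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22.
- Amaldi, E. and Hauser, R. (2005). Boundedness theorems for the relaxation method. *Math. Oper. Res.* 30.
- Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
- Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10.
- Bhatnagar, S., Sutton, R. S., Ghavamzadeh, M. and Lee, M. (2009). Natural actor–critic algorithms. *Automatica* 45.
- Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26.
- Chen, X. and Zhao, L. (2023). Finite-time analysis of single-timescale actor-critic. *NeurIPS*.
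- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Ganesh, S. and Aggarwal, V. (2025). Regret analysis of average-reward unichain MDPs via an actor-critic approach. arXiv preprint.
- Gelfand, A., Chen, Y., van der Maaten, L. and Welling, M. (2010). On herding and the perceptron cycling theorem. *NeurIPS*.
- Hu, Y., Ji, Z. and Telgarsky, M. (2022). Actor-critic is implicitly biased towards high entropy optimal policies. *ICLR*.
- Khodadadian, S., Doan, T. T., Romberg, J. and Maguluri, S. T. (2023). Finite-sample analysis of two-time-scale natural actor–critic algorithm. *IEEE Trans. Automat. Control* 68.
- Konda, V. R. and Borkar, V. S. (1999). Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.* 38.
- Konda, V. R. and Tsitsiklis, J. N. (2003). On actor-critic algorithms. *SIAM J. Control Optim.* 42.
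- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Kurdyka, K., Orro, P. and Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56.
- Laroche, R. and Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*.
- Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inform. Theory* 32.
- Li, G., Wei, Y., Chi, Y. and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Math. Program.* 201.
- Marbach, P. and Tsitsiklis, J. N. (2001). Simulation-based optimization of Markov reward processes. *IEEE Trans. Automat. Control* 46.
- Mei, J., Xiao, C., Szepesvári, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*. arXiv:2005.06392.
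- Mei, J. et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*.
- Robertson, S. et al. (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Schapire, R. E. and Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* 22.
- Suttle, W. A. et al. (2023). Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. *ICML*.
- Sutton, R. S., McAllester, D., Singh, S. and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS* 12.
- Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125. arXiv:0907.1020.
- Wu, W. B. (2026). Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv preprint.
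- Wu, Y., Zhang, W., Xu, P. and Gu, Q. (2020). A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*.
- Younes, L. (1999). On the convergence of Markovian stochastic algorithms with rapidly decreasing ergodicity rates. *Stochastics Stochastics Rep.* 65.
- Zhang, S., Tachet des Combes, R. and Laroche, R. (2022). Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. *JMLR* 23.
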